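# Certifying Fixed-Point Reasoners: The Euler Characteristic Decides When a Halt Can Be Trusted

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-point reasoner stops when its latent state stops moving. We determine for which tasks such a stop can guarantee a correct answer. To a task with continuous inputs, and possibly many correct answers per input, we attach an integer called its *index*. We prove that a residual reasoner on a latent space of sufficient dimension can be free of wrong fixed points if and only if the index divides the Euler characteristic of that space. In that case the reasoner can be taken to be gradient descent on an energy, halting correctly from every initial state and tolerating approximation error.

Bounded Euclidean reasoners therefore certify exactly the tasks of index one, while a single unit-norm token of even width suffices for every task. The hypothesis used to guarantee fixed points for Spherical Fixed-Point Reasoners removes this advantage entirely. For discrete inputs, we show that polynomial-size spherical reasoners certify every NP search problem, which Euclidean ones cannot do unless NP = coNP. We also prove an unconditional separation in size.

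## 1 Introduction

Looped transformers spend test-time computation by applying one block repeatedly, and equilibrium models stop the loop once its residual is small (Bai et al., 2019; Movahedi et al., 2026). Zela et al. (2026) moved this loop to the unit hypersphere in their Spherical Fixed-Point Reasoner (SFPRM). On Sudoku, 99.7–100% of the puzzles on which their solvers halt are solved, so the stopping test works as a verifier. On mazes it does not, because wrong answers converge too.

This leaves two questions: *when can a halt be guaranteed to certify the answer*, and *does the latent geometry affect what can be certified*? Existing guarantees concern the existence, stability and uniqueness of fixed points. They do not say whether all the fixed points can be made correct.

We answer both questions with a divisibility condition between one integer attached to the task and one attached to the latent space. Our contributions are:

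1. **Characterization.** In sufficient dimension, a task $R$ can be certified on a latent space $Z$ exactly when its index $\iota(R)$ divides $\chi(Z)$ (Theorem 1).
2. **Convergence.** Requiring a halt from every initial state imposes no further condition on the task. Neither does requiring the loop to be gradient descent (Theorem 1).
3. **Injection.** Under the hypothesis of its existence theorem, SFPRM certifies the same tasks as a Euclidean reasoner. Without that hypothesis, in even width, it certifies all tasks at every injection strength (Theorem 2).
4. **Discrete inputs.** The gap persists for puzzles and for retrieval once model size is counted (Theorems 3 and 4).

## 2 Related Work

**Equilibrium reasoners.** Fixed-point reasoners have been built on bounded Euclidean states (FPRM; Movahedi et al., 2026), simplices (Daulbaev et al., 2026) and spheres (Zela et al., 2026). The last two use Brouwer's theorem to secure a fixed point. Ren and Liu (2026) observe spurious fixed points in trained reasoners, Huang et al. (2026) train attractors to coincide with solutions, and Anil et al. (2022) study independence from the initial state. Saad Saoud (2026) uses equilibrium inference for ambiguous outputs. The closest expressivity theorem we know, by Liu et al. (2025), concerns single-valued functions represented by unique fixed points. Table 1 places that regime among the others.

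**Topological obstructions.** The absence of a continuous choice of solution limits algorithms (Smale, 1987) and feedforward networks (Zhou et al., 2019). Fixed points of families of maps satisfy weaker constraints, found by Browder (1960) and expressed in stable cohomotopy by Dold (1974, 1976) and Becker and Gottlieb (1975). Our necessity proof is a form of Dold's transfer argument. Our extension step is obstruction theory in the stable range, as in Franek and Krčál (2015). The passage to gradient descent uses rapid oscillations in the spirit of Alberti (1991) and Eliashberg and Mishachev (1997), together with the observation that the critical points they create can all be decoded correctly.

**Search by dynamics.** Some solvers avoid false solutions through discontinuous maps (Elser et al., 2007) or unbounded auxiliary variables (Ercsey-Ravasz and Toroczkai, 2011). Our blocks are continuous and our states bounded. Our discrete lower bounds adapt the totality argument of Megiddo and Papadimitriou (1991) and the fooling-set method (Kushilevitz and Nisan, 1997).

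**Table 1.** Certifiable tasks, given sufficient latent dimension.

| Regime | Certifiable tasks |
|---|---|
| Unique fixed point (contraction, strong injection) | Those with a continuous selection |
| Convex latent space, or SFPRM under the cap hypothesis | $\iota(R)=1$ |
| Residual map on $T$ unit-norm tokens of odd width | $\iota(R)$ divides $2^T$ |
| Residual map on unit-norm tokens of even width | All |

## 3 Certifying Fixed-Point Reasoners

### 3.1 Preliminaries

**Tasks.** Let $X\subset\mathbb R^{n_0}$ be a compact semialgebraic set of dimension $n$, and let $B\subset\mathbb R^m$ be a closed cube centered at the origin. A *task* is a relatively open semialgebraic set $R\subset X\times\operatorname{int}B$ of correct input–answer pairs, with at least one answer for each input. Openness means that answers are judged with some tolerance. A *continuous selection* is a continuous map $X\to B$ whose graph lies in $R$.

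**Reasoners.** A *latent space* $Z\subset\mathbb R^N$ is a convex body or a closed connected smooth submanifold. A *reasoner* consists of a continuous recurrent map $F:Z\times X\to Z$ and a continuous readout $h:Z\times X\to\mathbb R^m$. It is *residual* if $F$ is homotopic to $(z,x)\mapsto z$.

Every reasoner on a convex body is residual, and there $\chi(Z)=1$. On $\mathcal S=(\mathbb S^{d-1})^T$, any stack of token updates
$$z\leftarrow\operatorname{Norm}\big((1-\alpha)z+\alpha u\big)$$
with continuous unit targets $u$ and $0\le\alpha<1/2$ is residual, as one sees by shrinking $\alpha$ to zero. Here $\chi(\mathcal S)=0$ for even $d$ and $\chi(\mathcal S)=2^T$ for odd $d$.

**Halting and damping.** A state is *$\tau$-halting* if $\|F(z;x)-z\|<\tau$. The choice of norm, or of the worst-token chordal residual, affects only the constants in this section. A *damped step* of size $\eta\in(0,1]$ from $z$ toward a proposal $\tilde z$ is any $z'\in Z$ with
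$$
\|z'-z-\eta(\tilde z-z)\|\le C\eta\,\|\tilde z-z\|^2, \tag{1}
$$
where $C$ is fixed. Linear and spherical interpolation both qualify.

**Certification.** A reasoner *certifies* $R$ if every input has a fixed point and
$$F(z;x)=z\quad\Longrightarrow\quad (x,h(z;x))\in R .$$
By compactness, this implication holds exactly when, for some $\tau>0$, all $\tau$-halting states decode correctly.

**SFPRM.** Given a continuous embedding $\mathbf x:X\to\mathcal S$, a continuous block $f:\mathcal S\to\mathcal S$ and $\lambda\in(0,1)$, the recurrent map is
$$F(z;x)=f\big(\operatorname{Slerp}_\lambda(z,\mathbf x(x))\big).$$
Here $\operatorname{Slerp}_\lambda$ moves each token a fraction $\lambda$ of a shortest arc toward its input token, using any such arc at an antipode. The *cap hypothesis* says that, for every input, $f(y)_t\ne-\mathbf x_t$ for all $t$ whenever every token of $y$ is within angle $(1-\lambda)\pi$ of its input token. This is the hypothesis of Proposition 1 of Zela et al. (2026).

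### 3.2 The index of a task

Let $W=(X\times B)\setminus R$ be the set of wrong pairs. It contains $W_0=X\times\partial B$. Forgetting the input gives a map
$$W/W_0\longrightarrow B/\partial B\cong\mathbb S^m .$$
Its class $\xi(R)$ lies in the stable cohomotopy group $\pi^m(W,W_0)$, the abelian group of homotopy classes of such maps after sufficiently many suspensions.

**Definition.** The *index* $\iota(R)$ is the order of $\xi(R)$, with $\iota(R)=0$ if that order is infinite.

Thus $k\,\xi(R)=0$ exactly when $\iota(R)$ divides $k$. Informally, index one means that every wrong answer can be continuously assigned a nonzero correction, pointing inward at the boundary, once auxiliary coordinates are allowed. Section 4.1 computes the index of several familiar tasks.

### 3.3 Theoretical guarantees

Full proofs are in Appendix A.

**Divisibility decides certification.**

**Theorem 1 (Certification theorem).** *For a task $R$ and a latent space $Z$, consider the following statements.*

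*(a) Some residual reasoner on $Z$ certifies $R$.*

*(b) $\iota(R)$ divides $\chi(Z)$.*

*(c) $R$ is certified by a residual reasoner $(F,h)$ of the form*
$$F(z;x)=\Pi_Z\big(z-s\nabla_zE(z;x)\big),$$
*where $E$ is smooth, $s>0$, and $\Pi_Z$ is the nearest-point projection. Moreover, for every sufficiently small $\tau>0$ there are $\delta>0$ and $K<\infty$ with the following property. Suppose each evaluation of $F$ and $h$ has error at most $\delta$, with proposals in $Z$. Then every state that passes the halting test at tolerance $\tau$ decodes correctly. For every input and initial state, the damped iteration has passed the test by the time $\sum_i\eta_i$ exceeds $K$.*

*The implications (c) ⇒ (a) ⇒ (b) always hold. If $\dim Z\ge\max(m,n+3)$, or if $\chi(Z)=0$, all three statements are equivalent.*

The proof of necessity shows that the Lefschetz number of the recurrent map annihilates $\xi(R)$. For sufficiency, we first build a vector field whose zeros all decode correctly. This field may have cycles, so we replace it by a gradient that approximates it outside finitely many small disjoint sets. Each of these sets lies over so small a range of inputs that one answer is correct throughout it.

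Since (c) tolerates uniform error, it holds for any network class that is dense in the continuous maps.

**Remark.** When (b) fails, every residual reasoner has a wrong fixed point for some input. The iteration started there never moves, so a learned halting head does not repair the failure. The obstruction is independent of depth, parameter count and training.

**The existence guarantee removes the advantage of the sphere.** An SFPRM block sees the input only through the injection, so it needs a separate statement.

**Theorem 2 (Three regimes of SFPRM).** *Fix $\lambda\in(0,1)$ and $d\ge2$. Let the number of tokens, the embedding, the block and the readout depend on the task.*

*(i) Under the cap hypothesis, with a unique fixed point for each input, SFPRM certifies exactly the tasks that have a continuous selection.*

*(ii) Under the cap hypothesis alone, it certifies exactly the tasks with $\iota(R)=1$.*

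*(iii) Without the cap hypothesis, and with $d$ even, it certifies every task. For all small $\tau$, every $\tau$-halting state is correct, and geodesic damping reaches one from every initial state once $\sum_i\eta_i$ exceeds a bound independent of that state and of the input.*

Part (i) covers the strong-injection regime of Zela et al. (2026, Theorem 2). Part (ii) holds because the cap can be flattened into a ball, which is also why their fixed point exists. In part (iii), one token keeps its whole sphere and the other tokens read the input.

## 4 Evaluation on Concrete Tasks

We now answer three questions, with proofs in Appendix B.

- **(RQ1)** *Indices.* Do familiar tasks separate the rows of Table 1?
- **(RQ2)** *Puzzles.* Does the geometry matter for discrete inputs at polynomial size?
- **(RQ3)** *Size.* Is there a discrete separation that needs no complexity assumption?

### 4.1 RQ1: indices of familiar tasks

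**Proposition 1.** *In each case take $B$ large enough to contain the correct answers in its interior.*

*(a) Real roots. The task $|y^3-y-x|<1/10$, for $x\in[-1,1]$, has index $1$ and no continuous selection.*

*(b) Complex roots. The task $|y^k-x|<1/2$, for $x$ on the unit circle and $k\ge1$, has index $k$.*

*(c) Discrete choices. Suppose $X$ is connected and all correct answers lie in finitely many disjoint open sets $Y_j$. If no $Y_j$ contains a correct answer for every input, the index is $0$.*

*(d) Eigenvectors. Given a rank-one orthogonal projection of $\mathbb R^{2r+2}$, the task is to output a point within $1/2$ of a unit vector in its range. Its index is divisible by $2^{r+1}$.*

Part (c) applies to a maze with at least two shortest routes, equipped with real cell costs in a sufficiently wide interval. The task is to output, to within $1/3$ per cell, the indicator of a route costing less than twice the optimum. Any one route becomes unacceptable when a suitable cell on it is made expensive.

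Part (d) shows that the index is more than a count of solutions, since there are only two unit eigenvectors.

> **Answer to RQ1.** All four rows are distinct. Multiple fixed points allow the real cubic to be solved. Odd width adds complex square roots but never cube roots. Even width adds every remaining task, including weighted mazes.

### 4.2 RQ2: puzzles at polynomial size

On a finite input set every task has a continuous selection, so the question becomes one of size. Call a uniform family of reasoners on $n$-bit instances *efficient* if:

- the state has $\operatorname{poly}(n)$ coordinates and the tolerance is at least $2^{-\operatorname{poly}(n)}$;
- the block is $2^{\operatorname{poly}(n)}$-Lipschitz;
- the block and embedding can be evaluated to $b$ bits in time $\operatorname{poly}(n,b)$;
- rational states are decoded to strings in polynomial time.

**Theorem 3 (NP search).**

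*(i) Consider an efficient family of one of three kinds: reasoners on cubes, balls or products of simplices; residual reasoners on spheres of odd width; or SFPRMs that satisfy the cap hypothesis with margin $2^{-\operatorname{poly}(n)}$. If every halting state decodes to a solution on every solvable instance of an NP-complete problem, then* NP = coNP.

*(ii) For every NP search problem, even $d$ and rational $\lambda\in(0,1)$, there is an efficient SFPRM, with a constant worst-token tolerance, all of whose halting states decode to solutions. On solvable instances it halts from every initial state whenever $\sum_i\eta_i=\infty$.*

> **Answer to RQ2.** Generalized Sudoku is NP-complete (Yato and Seta, 2003). At polynomial size, a halt can certify its answer on spheres of even width. Unless NP = coNP, it cannot in the three settings of (i).

### 4.3 RQ3: an unconditional separation

Given $P,Q\subset\{1,\dots,M\}$ with $P\cap Q\ne\emptyset$ and $M$ even, the task is to name a common element. A *pooling reasoner* has the form
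$$F(z;P,Q)=\Phi\big(z,a(z,P),b(z,Q)\big),\qquad z\in Z\subset[-1,1]^q,\quad a,b\in[-1,1]^\ell ,$$
and decodes its answer from $z$. It models a latent state that attends to two lists. We measure residuals in the maximum norm, and assume that $\Phi,a,b$ are $L$-Lipschitz in their real arguments in that norm, with $L\ge1\ge\tau$.

**Theorem 4 (Retrieval).** *If $Z$ is a convex body and all $\tau$-halting states are correct on intersecting pairs, then*
$$(q+2\ell)\log_2\lceil6L^2/\tau\rceil\ \ge\ M-\log_2(M+1).$$
*On $Z=\mathbb S^1$, the same guarantee holds with $q=2$, $\ell=1$, $L=O(M)$ and $\tau=1/(4M)$. The undamped iteration then halts from every state in $O(M)$ steps.*

> **Answer to RQ3.** With polynomial $L/\tau$, one circle replaces $\Omega(M/\log M)$ Euclidean state and feature coordinates.

## 5 Conclusion

In sufficient dimension, the Euler characteristic is the only property of the latent space that affects what a residual reasoner can certify. Whenever certification is possible, it is also possible with gradient dynamics that halt from every state. This gives the hypersphere an advantage beyond boundedness: in even width, topology forces no fixed point, so the model can place them only at correct answers. An architectural guarantee of existence by Brouwer's theorem gives up that freedom. Whether training can exploit it is the natural next question.

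## A Proofs for the certification guarantees

Compact semialgebraic pairs are triangulable, so we treat them as finite simplicial pairs. We use four classical facts.

**(F1)** Stable cohomotopy $\pi^*$ is a cohomology theory with products. The group $\pi^j(\mathbb R^j,\mathbb R^j\setminus0)$ is $\mathbb Z$, and maps act on it by their degree. Hence a map $V:A\to\mathbb R^j$ with no zero on $A_0\subset A$ defines a class $[V]\in\pi^j(A,A_0)$. This class is unchanged by homotopies with no zero on $A_0$, and it vanishes if $V$ has no zero at all. In this notation, $\xi(R)=[(x,y)\mapsto y]$.

**(F2)** (Freudenthal; see Spanier, 1966.) For a finite complex $A$, the map $[A,\mathbb S^j]\to\pi^j(A)$ is onto if $\dim A\le2j-1$ and bijective if $\dim A\le2j-2$.

**(F3)** (Lefschetz–Hopf; see Dold, 1965.) Let $\rho:Q\to Z$ be a retraction from a compact polyhedral neighborhood of $Z$ in $\mathbb R^N$, and let $G:Z\to Z$ be continuous. The degree of $u\mapsto u-G(\rho u)$ at $0$ is the Lefschetz number $\Lambda(G)$. Also $\Lambda(\mathrm{id})=\chi(Z)$.

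**(F4)** (Poincaré–Hopf and Hopf; see Hirsch, 1976.) A closed connected manifold has a tangent field with finitely many zeros, and their indices sum to $\chi$. If $\chi=0$, it has a tangent field with no zero.

### A.1 Necessity

**Lemma 1.** *Suppose all fixed points of $(F,h)$ decode correctly, and $F$ is homotopic to an input-independent map $G:Z\to Z$. Then $\iota(R)$ divides $\Lambda(G)$.*

*Proof.* On the compact set of fixed points, $h$ takes values in $\operatorname{int}B$. After clipping $h$ to a slightly smaller cube, we may assume that it does so everywhere. With $Q$ and $\rho$ as in (F3), define on $W\times Q$
$$V(x,y,u)=\big(y-h(\rho u;x),\ u-F(\rho u;x)\big).$$
At a zero, $u$ would lie in $Z$ and be a fixed point that decodes to the wrong answer $y$. So $V$ has no zero, and its class in $\pi^{m+N}\big((W,W_0)\times(Q,\partial Q)\big)$ vanishes.

Shrink $h$ linearly to $0$ and deform $F$ to $G$. The first component stays nonzero when $y\in\partial B$. The second stays nonzero when $u\in\partial Q$, because $\partial Q$ misses $Z$. Therefore
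$$0=[V]=\xi(R)\times[u-G(\rho u)].$$
Pull back along the collapse map $\mathbb S^N\to Q/\partial Q$. By (F3), the second factor becomes $\Lambda(G)$ times the generator. The suspension isomorphism gives $\Lambda(G)\,\xi(R)=0$. ∎

### A.2 A vector field with correct zeros

**Lemma 2.** *Let $q\ge\max(m,n+3)$, $B'=[-1,1]^{q-m}$ and $D=B\times B'$. Let $w:\partial D\to\mathbb R^q\setminus0$ be continuous of degree $k$, where $\iota(R)$ divides $k$. Then there is a continuous $v:X\times D\to\mathbb R^q$ that equals $w$ on $X\times\partial D$ and satisfies*
$$v(x,y,u)=0\quad\Longrightarrow\quad(x,y)\in R .$$

*Proof.* Put $A_0=X\times\partial D$ and $A=(W\times B')\cup A_0$. The quotient $A/A_0$ is the $(q-m)$-fold suspension of $W/W_0$. The projection $(A,A_0)\to(D,\partial D)$ represents the corresponding suspension of $\xi(R)$.

The coboundary of the class of $w/\|w\|$ in $\pi^q(D,\partial D)$ is $\pm k$ times the generator. Now regard $w$ as a map on $A_0$. By naturality, its coboundary in $\pi^q(A,A_0)$ is the suspension of $\pm k\,\xi(R)=0$. By exactness, the class of $w/\|w\|$ extends to a class in $\pi^{q-1}(A)$.

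Since $q\ge n+3$,
$$\dim A\le n+q\le2(q-1)-1,\qquad \dim A_0\le n+q-1\le2(q-1)-2 .$$
By (F2), the extended class is represented by a map $A\to\mathbb S^{q-1}$ whose restriction to $A_0$ is homotopic to $w/\|w\|$. The homotopy extension property gives a nowhere-zero extension of $w$ to $A$. Extend it to $X\times D$ by Tietze's theorem. ∎

### A.3 Replacing a vector field by a gradient

An *$\varepsilon$-dust* is a finite union of pairwise disjoint compact sets, its *pieces*, each of diameter less than $\varepsilon$.

**Lemma 3.** *For every continuous $v:X\times Z\to\mathbb R^N$ and $\varepsilon>0$, there is a smooth compactly supported $E$ on $\mathbb R^{n_0}\times\mathbb R^N$ such that $\|\nabla_zE-v\|<\varepsilon$ on $X\times Z$ outside an $\varepsilon$-dust.*

*Proof.* First suppose that only the $j$-th coordinate of $v$ is nonzero. Using a partition of unity, approximate this coordinate within $\varepsilon/2$ by $\sum_{i=1}^Ia_i$, where each $a_i$ is smooth with compact support of diameter less than $\varepsilon$.

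Choose disjoint closed intervals $J_1,\dots,J_I\subset(0,1)$ of positive length. Choose smooth $1$-periodic functions $\sigma_i$ with $\sigma_i'=1$ outside $J_i+\mathbb Z$. Set
$$E=\frac1\nu\sum_{i=1}^Ia_i(x,z)\,\sigma_i(\nu z_j).$$
The sets $\operatorname{supp}a_i\cap\{\nu z_j\in J_i+l\}$, for $i\le I$ and $l\in\mathbb Z$, are compact and pairwise disjoint, and only finitely many are nonempty. They form an $\varepsilon$-dust. Outside it,
$$\nabla_zE=\Big(\sum_ia_i\Big)e_j+O(1/\nu),$$
which proves this case for large $\nu$.

Next, for a given $\varepsilon$-dust there is $\varepsilon'>0$ such that its union with any $\varepsilon'$-dust is an $\varepsilon$-dust. Take $\varepsilon'$ below all distances between the old pieces, and so small that each old diameter plus $2\varepsilon'$ is below $\varepsilon$. A new piece then meets at most one old piece, and we merge it with that piece.

For general $v$, treat the $N$ coordinates in turn. Each time, use an accuracy at most $\varepsilon/N$ and small enough for the dust built so far. Add the resulting functions. ∎

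### A.4 Proof of Theorem 1

The implication (c) ⇒ (a) is immediate, and (a) ⇒ (b) is Lemma 1 with $G=\mathrm{id}$. Assume (b), together with the dimension bound or $\chi(Z)=0$.

Let $\mathcal N(z)$ be the normal space of $Z$ at $z$, or the normal cone if $Z$ is convex. Call $(x,z)$ *stationary* for a field $v$ if $-v(x,z)\in\mathcal N(z)$.

**A field with correct stationary points.** If $\chi(Z)=0$, take a nowhere-zero tangent field $v$ and any readout $h_0$. There are no stationary points.

Otherwise, choose an input-independent field and a coordinate box $D\subset Z$ whose interior contains all of its stationary points.

- For convex $Z$, take $z-z_0$ with $z_0$ interior, and a small box around $z_0$.
- For a manifold, take a field from (F4) and move its finitely many zeros into the box by a diffeomorphism.

In both cases the field has degree $\chi(Z)$ on $\partial D$. Identify $D$ with $B\times B'$ and replace the field inside it by the one from Lemma 2. Let $h_0$ be the $B$-coordinate on $D$, extended continuously to $Z$. All stationary points of the resulting field $v$ decode correctly under $h_0$.

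**An energy with correct stationary points.** The set $O$ on which $h_0$ is correct is open in $X\times Z$. Since $\mathcal N$ has closed graph, the sets
$$S_\varepsilon=\{(x,z):\operatorname{dist}(-v(x,z),\mathcal N(z))\le\varepsilon\}$$
are compact and decrease to $S_0\subset O$. Choose $\varepsilon$ so that the $\varepsilon$-neighborhood of $S_\varepsilon$ in $X\times Z$ lies in $O$. Also take $\varepsilon$ below a Lebesgue number of the open cover of $X$ by the sets $\{x:(x,y)\in R\}$, $y\in B$.

Apply Lemma 3, and intersect the pieces of its dust with $X\times Z$. Every stationary point of $\nabla_zE$ lies in $S_\varepsilon$ or in a piece. Define $h$ as follows.

- On $S_\varepsilon$ and on the pieces that meet it, put $h=h_0$. This set lies in $O$.
- On each other piece, let $h$ be a constant that is correct for all inputs occurring in that piece. The Lebesgue number provides one.

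These are finitely many disjoint compact sets, so $h$ extends continuously to $X\times Z$. It is correct at every stationary point of $\nabla_zE$.

**The recurrent map.** By (1), Taylor's theorem and boundedness of $Z$, there is $C_1>0$ such that every damped step, with $\Delta=\tilde z-z$, satisfies
$$
E(z';x)\le E(z;x)+\eta\langle\nabla_zE,\Delta\rangle+C_1\eta\|\Delta\|^2. \tag{2}
$$
Fix $s\le1/(32C_1)$ so small that $\Pi_Z$ is single-valued and continuous within distance $s\|\nabla_zE\|_\infty$ of $Z$. Put $F=\Pi_Z(z-s\nabla_zE)$. Shrinking $s$ to zero shows that $F$ is residual. Since $F$ is at least as close to $z-s\nabla_zE$ as $z$ is,
$$
\langle\nabla_zE,F-z\rangle\le-\frac{\|F-z\|^2}{2s}. \tag{3}
$$
Fixed points of $F$ are stationary, hence correct. Taking $z'=\tilde z=F$ and $\eta=1$ in (2) shows that every minimizer of $E(\cdot\,;x)$ is a fixed point. So $(F,h)$ certifies $R$.

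**Halting under errors.** By compactness there is $\tau_0>0$ such that $(x,h)$ maps the set $\{\|F-z\|\le2\tau_0\}$ onto a compact subset of $R$. Let $\tau\le\tau_0$. For sufficiently small $\delta\le\tau/2$, every state that passes the perturbed test lies in this set, and its perturbed readout is correct.

Require also $\delta\|\nabla_zE\|_\infty\le\tau^2/(32s)$. If a perturbed proposal has $\|\Delta\|\ge\tau$, then $\|F-z\|\ge\|\Delta\|/2$. Equations (2) and (3) give
$$E(z';x)-E(z;x)\le\eta\|\Delta\|^2\Big(-\frac1{8s}+\frac1{32s}+\frac1{32s}\Big)\le-\frac{\eta\,\tau^2}{16s}.$$
Thus (c) holds with $K=16s(\max E-\min E)/\tau^2$. ∎

### A.5 Proof of Theorem 2

Write $\operatorname{Exp}$ and $\operatorname{Log}$ for the token-wise spherical exponential and logarithm. Away from antipodes,
$$\operatorname{Slerp}_\lambda(z,\mathbf x)=\operatorname{Exp}_{\mathbf x}\big((1-\lambda)\operatorname{Log}_{\mathbf x}z\big).$$

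**Necessity in (i) and (ii).** Let $Z'$ be the product of $T$ closed balls of radius $(1-\lambda)\pi$ in $\mathbb R^d$. Let $P_x$ be the orthogonal projection onto the tangent space of $\mathcal S$ at $\mathbf x(x)$. Define
$$\zeta(w;x)=f(\operatorname{Exp}_{\mathbf x}P_xw),\qquad G(w;x)=(1-\lambda)\operatorname{Log}_{\mathbf x}\zeta(w;x).$$
Under the cap hypothesis, $G$ is a continuous map $Z'\times X\to Z'$. If $G(w;x)=w$, then $w$ is tangent and $\zeta(w;x)$ is a fixed point of $F$, which in turn determines $w$.

So $G$, with readout $h(\zeta(w;x);x)$, has only correct fixed points. As $Z'$ is convex, Lemma 1 gives $\iota(R)=1$.

If the fixed point of $F$ is unique, then $G$ has exactly one fixed point $w^\star(x)$, existence being Brouwer's theorem. The graph of $w^\star$ is compact, so $w^\star$ is continuous. Its readout is a continuous selection.

**Sufficiency in (i).** Fix a pole $p\in\mathbb S^{d-1}$. Let the embedding and the block equal $p$ on every token, and use the selection as readout.

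**Reading the input.** For the remaining constructions, embed $X$ injectively in a product of open hemispheres around $p$. Call these the *reading tokens*, and let the block output $p$ on them.

On these tokens, $x\mapsto\operatorname{Slerp}_\lambda(p,\mathbf x(x))$ is continuous and injective. By Tietze's theorem, its inverse extends to a continuous function $\hat x$ of the injected reading tokens, with values in $\mathbb R^{n_0}$. Then $\hat x\to x$ uniformly as the reading tokens approach $p$. All other tokens have input embedding $p$.

**Sufficiency in (ii).** Let $Z''$ be a product of closed unit balls in the tangent space at $p$, of dimension at least $\max(m,n+3)$. Theorem 1(c) gives a reasoner $G$ on $Z''$ that certifies $R$. Its formula makes sense for every input in $\mathbb R^{n_0}$.

Use one further token for each ball. For injected values $y$ in the cap, put
$$w(y)=\Pi_{Z''}\big(\operatorname{Log}_py/(1-\lambda)\big),$$
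and extend $w$ continuously to all $y$ with values in the convex set $Z''$. Let the block output $\operatorname{Exp}_pG(w(y);\hat x)$ on these tokens.

All inputs and outputs lie in the open hemisphere around $p$, so the cap hypothesis holds. The fixed points are exactly the states with reading tokens $p$ and remaining tokens $\operatorname{Exp}_pw$, where $G(w;x)=w$. Decode these by the readout of $G$, and extend continuously.

**Part (iii).** Since $\chi(\mathbb S^{d-1})=0$, Theorem 1(c) gives a certifying reasoner $(G,h)$ on one sphere, again defined for all inputs in $\mathbb R^{n_0}$. Define
$$
U(y)=\begin{cases}\operatorname{Exp}_p\big(\operatorname{Log}_py/(1-\lambda)\big),&\angle(y,p)\le(1-\lambda)\pi,\\ -p,&\text{otherwise.}\end{cases} \tag{4}
$$
This map is Lipschitz, and $U(\operatorname{Slerp}_\lambda(z,p))=z$ for every $z$ and every choice of arc. Use one further token, on which the block outputs $G(U(y);\hat x)$, and decode it by $h$.

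Fixed points of $G$ give fixed points of this SFPRM. At a $\tau$-halting state, the reading tokens are within $\tau$ of $p$. For small $\tau$, the last token then has residual at most $2\tau_0$ under $G(\cdot\,;x)$, so it decodes correctly.

Under geodesic damping, each reading token is at angle at most $\pi\exp(-\sum_i\eta_i)$ from $p$. After a bounded total step size, their residual stays below $\tau/2$ and the last token runs $G(\cdot\,;x)$ within the error allowed for tolerance $\tau/2$. Theorem 1(c) then gives a halt. ∎

## B Proofs for the concrete tasks

### B.1 Proof of Proposition 1

**(a)** The function $y^3-y-x$ has no zero on $W$ and has the sign of $y$ on $W_0$. By (F1), $\xi(R)=0$.

A continuous selection would start below $-1$ and end above $1$. It would therefore take the value $-1/\sqrt3$ at some $x_1$ and the value $1/\sqrt3$ at some $x_2>x_1$. Correctness forces $x_1>0>x_2$, a contradiction.

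For the other parts, write $\iota=\iota(R)$ and let $v$ be a field from Lemma 2 with boundary degree $\iota$. When $X$ is a closed oriented manifold, perturb $v$ slightly so that it is smooth and has $0$ as a regular value. Its zero set $\Gamma$ is then a closed oriented manifold lying over $R$, and the projection $\Gamma\to X$ has degree $\pm\iota$.

**(b)** The function $y^k-x$ has no zero on $W$ and is homotopic to $y^k$ without zeros on $W_0$. Hence $k\,\xi(R)=0$.

On each circle of $\Gamma$ we have $|y^k-x|<1/2$, so the winding number of $x$ is $k$ times that of $y$. Summing over the circles shows that $k$ divides $\iota$. Thus $\iota=k$.

**(c)** We may assume $Y_j\subset\operatorname{int}B$. The zeros of $v(x,\cdot)$ lie in the disjoint open sets $Y_j\times\operatorname{int}B'$. The degree on each of these sets is locally constant in $x$, hence constant. It vanishes at an input that has no correct answer in $Y_j$. The degrees sum to $\iota$, so $\iota=0$.

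**(d)** Here $X=\mathbb{RP}^{2r+1}$. We use three facts from complex K-theory (Atiyah and Hirzebruch, 1959; Adams, 1962).

- $K^0(\mathbb S^{2r+1})=\mathbb Z$.
- $K^0(X)=\mathbb Z\oplus\mathbb Z/2^r$. The second summand is generated by $\mathcal L-1$, where $\mathcal L$ is the complexified tautological line bundle.
- Pushforward along stably framed maps is functorial, and the double cover $\varpi:\mathbb S^{2r+1}\to X$ has $\varpi_!(1)=1+\mathcal L$.

The derivative of $v$ frames the normal bundle of $\Gamma$ in $X\times D$. The pushforward of $1$ along $\Gamma\to X$ is thus the pullback by $v$ of the Thom class of $\mathbb R^q$, desuspended. It equals the integer $\iota$, because $v$ is homotopic, without boundary zeros, to an input-independent map of that degree.

Sending an answer to its nearest unit eigenvector factors $\Gamma\to X$ through $\varpi$. Therefore, for some integer $j$,
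$$\iota=j(1+\mathcal L)=2j+j(\mathcal L-1).$$
It follows that $\iota=2j$ and that $2^r$ divides $j$. ∎

### B.2 Proof of Theorem 3

**(i)** Every instance, solvable or not, has a fixed point. This follows from Brouwer's theorem in the first case, from (F3) with $\chi=2^T$ in the second, and from Appendix A.5 in the third. The recurrent map is $2^{\operatorname{poly}(n)}$-Lipschitz within distance $2^{-\operatorname{poly}(n)}$ of this fixed point. In the third case this uses the margin from the antipodes.

Hence some rational state of polynomial bit length has residual below $\tau/2$. A verifier given a state approximates its residual to within $\tau/4$, checks that the result is below $3\tau/4$, and checks that the decoded string is not a solution. Every unsolvable instance has an accepted state. By assumption, no solvable instance has one. So unsolvability is in NP, and NP = coNP.

**(ii)** We encode a candidate solution in rotating tokens and stop the rotation when it is verified.

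**Encoding bits.** Identify $\mathbb R^d$ with $\mathbb C^{d/2}$, and put
$$\beta(z)=\operatorname{Re}\sum_{j=1}^{d/2}(z_j)^j .$$
For unit $z$, the function $\theta\mapsto\beta(e^{\mathrm i\theta}z)$ is a nonzero trigonometric polynomial with mean zero, so it takes both signs. By compactness there is a rational $c\in(0,1]$, depending only on $d$, such that every such circle has an arc of length $c$ with $\beta\ge c$ and another with $\beta\le-c$.

Use one *search token* for each of the $m$ solution bits, with input embedding $p$. The block recovers these tokens through (4). Token $t$ decodes to $1$ if $\beta(z_t)>0$ and to $0$ otherwise. Its *soft bit* is $(1+\beta(z_t)/c)/2$, clipped to $[0,1]$.

Use one reading token for each instance bit, embedded as $p$ or as a fixed unit vector orthogonal to $p$. The block sends these tokens to $p$. A fixed Lipschitz function of the injected token, with values in $[0,1]$, returns the instance bit exactly whenever the token is within some constant distance of $p$.

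**The update.** Write the verifier as a circuit of AND and NOT gates. Evaluate it on the soft bits, using $\min$ for AND and $1-u$ for NOT, and call the output $g$. Suppose the instance is read exactly. By induction over the gates, a value above $1/2$ is true under the decoded assignment and a value below $1/2$ is false.

Put $s=\min(1,2-2g)$ and $\omega_t=(c/2)(c/8)^{t-1}$. On search token $t$, the block outputs $e^{\mathrm is\omega_t}z_t$. This family is efficient.

Choose a constant worst-token tolerance $\tau<2\sin(\omega_1/2)$, small enough that halting forces exact reading. At a halting state we have $s<1$, hence $g>1/2$. The decoded string is therefore a solution.

**Halting.** The reading tokens eventually stay within $\tau$ of $p$. The orbits $\theta\mapsto e^{\mathrm i\theta}z$ are great circles. So from then on the search tokens move along the curve $u\mapsto(e^{\mathrm iu\omega_t}z_t)_t$, and each step increases $u$ by $\eta_is\le1$. Without a halt we have $s\omega_1\ge\tau$, so $u\to\infty$.

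Fix a solution. Token $m$ has exactly the required soft bit on some interval of positive values of $u$, of length $c/\omega_m$. During that interval, token $m-1$ turns through the angle $8\ge2\pi+c$. It therefore has its required soft bit on a subinterval of length $c/\omega_{m-1}$.

Continuing in this way gives an interval of length $c/\omega_1=2$ on which $g=1$ and $s=0$. The iteration cannot step over this interval, so it halts. ∎

### B.3 Proof of Theorem 4

**Lower bound.** For each $P$ of size $M/2$, Brouwer's theorem gives a fixed point $z_P$ for the disjoint pair $(P,P^c)$. Record the vector
$$\big(z_P,\ a(z_P,P),\ b(z_P,P^c)\big)\in[-1,1]^{q+2\ell}.$$
Divide this cube into $\lceil6L^2/\tau\rceil^{q+2\ell}$ cells of side at most $\varepsilon=\tau/(3L^2)$.

Suppose the records of $P\ne\tilde P$ lie in one cell. Then
$$\|b(z_P,\tilde P^c)-b(z_P,P^c)\|_\infty\le(L+1)\varepsilon .$$
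So $z_P$ has residual at most $L(L+1)\varepsilon<\tau$ on the instance $(P,\tilde P^c)$. The same argument with $a$ shows that it also halts on $(\tilde P,P^c)$.

Both instances have a common element, because $P$ and $\tilde P$ are distinct sets of equal size. The answer decoded from $z_P$ must then lie in both $P\setminus\tilde P$ and $\tilde P\setminus P$, which is impossible. There are therefore at least $\binom M{M/2}\ge2^M/(M+1)$ cells.

**The circle.** Divide $\mathbb S^1$ into $M$ equal arcs, and decode a state by the number of its arc. Let $\beta_j$ be an $O(M)$-Lipschitz function with values in $[0,1]$, equal to $1$ on the middle third of arc $j$ and to $0$ outside the interior of that arc. Set
$$a=\sum_{j\in P}\beta_j,\qquad b=\sum_{j\in Q}\beta_j,\qquad F(z)=\exp\!\Big(\mathrm i\,\frac{1-\min(a,b)}{M}\Big)z .$$
A state that decodes wrongly has $\min(a,b)=0$, so its residual exceeds $1/(4M)$. Before a halt, each step turns the state through an angle between $1/(4M)$ and $1/M$. It cannot step over the middle third of a common arc, where the residual is zero. It therefore halts within $O(M)$ steps. ∎

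## C Limitations

These are results about what can be represented, and they make no claim about training. Theorems 1 and 2 give no bound on network size. The blocks in Theorems 2 and 3 are continuous or efficiently computable maps; we do not construct transformer weights for them. Below the dimension threshold, and with $\chi(Z)\ne0$, we prove only that divisibility is necessary.

The negative results are worst-case. A wrong fixed point must exist, but it may be unstable and rarely reached. The halting guarantees need a large enough total step size, which a patience rule with geometric decay does not always supply. The search in Theorem 3(ii) can take exponential time.
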